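\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bO}{\bm\Omega}
\title{Optimal unbalanced designs for the $k$ sample Behrens--Fisher problem in high dimensional normal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how $N$ observations should be divided, before sampling, among $k$ normal populations in order to test equality of their means. The covariance matrices are unknown and may differ, with $\|\bS_l\|\le1$ and $\tr(\bS_l^2)\le r$. Under the alternative the mean squared deviation of the means is at least $\rho$. Let $k\to\infty$ and $N\gg k\log^2k$. Every nonrandom allocation needs $N$ of order at least $\sqrt{rk}/\rho$. Highly unequal sample sizes, assigned at random, do far better. When $r\gg\log k$, the maximin power over all such designs and all level $\alpha$ tests is
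$1-(1-\alpha)\exp[-3N\rho/\{4\sqrt r(\log k)^{3/2}\}]+o(1)$,
and we find the exact constant for every other $r$ as well. It is attained by nearly harmonic sample sizes and a test that is valid in finite samples for all covariance matrices. We also find, up to constants, the detection boundary for an arbitrary list of randomly assigned sample sizes, each at least two. For large samples of comparable size we obtain the exact asymptotic maximin power and rank the existing tests.
\end{abstract}

\section{Introduction}

Experiments that compare many treatments, sites or cell lines often record thousands of variables on each unit. Let $\bm X_{l1},\ldots,\bm X_{ln_l}$ be a $p$ dimensional sample with mean $\bmu_l$ and covariance matrix $\bS_l$, for $l=1,\ldots,k$. The $k$ sample Behrens--Fisher (BF) problem is to test
\begin{equation}\label{H0}
H_0:\ \bmu_1=\cdots=\bmu_k
\end{equation}
without assuming that the $\bS_l$ agree. Sum of squares tests for large $p$ were developed by \citet{BS} and \citet{CQ} for two samples and by \citet{Schott} for several samples with a common covariance matrix. \citet{YH} and \citet{Hu} treated the $k$ sample BF problem, and \citet{Wang} is a recent two sample contribution. In these papers the sample sizes are given.

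\citet{CPH} proposed a statistic that weights the groups by their sample sizes. They found it more powerful than the statistic of \citet{Hu} in many unbalanced layouts, though not in all. This raises two questions that go beyond the comparison of two statistics. How much can any test detect with a given list of unequal sample sizes? And which list is best?

We answer both questions for normal data. The alternative is $k^{-1}\sum_l\|\bmu_l-\bar\bmu\|^2\ge\rho$, with no sparsity or other structure, and the covariance matrices satisfy $\|\bS_l\|\le1$ and $\tr(\bS_l^2)\le r$. Sample sizes are chosen before any observation is seen, but the choice may be randomized. Suppose that $k\to\infty$, that $r\gg\log k$, and that the total sample size $N$ is of larger order than $k\log^2k$. Then the smallest $N$ that guarantees power $\beta\in(\alpha,1)$ at level $\alpha$ is asymptotically
\[
(\xi_\alpha+\xi_{1-\beta})\frac{\sqrt{2rk}}{\rho}
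\qquad\text{or}\qquad
\frac43\log\Big(\frac{1-\alpha}{1-\beta}\Big)\frac{\sqrt r\,(\log k)^{3/2}}{\rho},
\]
where $\xi_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. The first value holds for nonrandom allocations, among which the balanced one is best. The second holds over all designs. It is attained by sample sizes roughly proportional to $\sqrt{\log j}/j$, assigned in random order. Theorem~\ref{th:opt} gives the constant for every $r$. Theorem~\ref{th:any} gives the detection boundary, up to constants, for every list of randomly assigned sample sizes that are at least two, with no condition on $k$, $p$ or $r$.

Several ideas used here have a history. \citet{Kiefer} showed that randomized asymmetric designs can have greater local power than balanced designs in the classical analysis of variance. Examining few objects closely and many objects cheaply, over a range of scales, is Levin's work investment strategy \citep[Section 8.2.4]{Goldreich}. \citet{LRR} showed that choosing which population to sample reduces the cost of testing equality of many discrete distributions. \citet{Krish} studied nonuniform designs for structured normal means, and \citet{Castro} studied sequential designs for sparse ones. Our lower bounds use the truncated likelihood ratio method of sparse detection \citep{Ingster}, and the test behind Theorem~\ref{th:any} counts exceedances as in \citet{DJ}. Detection boundaries with unequal noise levels attached to fixed coordinates were obtained by \citet{LLM} and \citet{CMS}. To our knowledge, neither the exact optimum over randomized designs for the BF problem nor the boundary for arbitrary randomly assigned sample sizes appears in this literature.

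Section~\ref{sec:2} sets out the model. Section~\ref{sec:3} contains the proposed design, its optimality and the general boundary. Section~\ref{sec:4} compares designs and existing tests, and Section~\ref{sec:5} discusses the scope of the results. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:2}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\Phi$ for the standard normal distribution function, and $L=\log k$. The letters $c$ and $C$ denote positive constants that may change from line to line. All limits are along a sequence of problems in which $k,p,r,N,\rho$ may vary, while $\alpha\in(0,1/2)$ is fixed. Put
\[
\bar\bmu=\frac1k\sum_{l=1}^k\bmu_l,\qquad \Delta=\frac1k\sum_{l=1}^k\|\bmu_l-\bar\bmu\|^2 .
\]
Let $\lambda:[0,\infty)\to[0,\infty)$ be the inverse of $I(a)=\frac12\{a-r\log(1+a/r)\}$, and set
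\[
\Lambda=\int_0^{L}\lambda(x)\,dx .
\]
Roughly, $\lambda(x)$ is the noncentrality at which a $\chi^2_r$ test of level $e^{-x}$ starts to have power.

\subsection{Model}
The observations $\bm X_{li}\sim N_p(\bmu_l,\bS_l)$ are independent. A \emph{design} with budget $N$ is a random vector $(n_1,\ldots,n_k)$ of nonnegative integers with $\sum_ln_l\le N$. It is independent of the observations, and its law does not depend on the unknown parameters. A \emph{profile} is a list $\bm\nu$ of $k$ sample sizes. It defines the design that assigns these sizes to the populations by a uniformly random permutation.

A test may depend on the realized sample sizes and may be randomized. Its rejection probability is averaged over the design. The \emph{maximin power} of a design is
\[
\sup_\varphi\ \inf\{\E\varphi:\ \Delta\ge\rho,\ \text{(A1) holds}\},
\]
where $\varphi$ ranges over tests with $\E\varphi\le\alpha$ whenever $H_0$ and (A1) below hold. We denote it by $\beta_{\bm\nu}$ for a profile $\bm\nu$. Its supremum over all designs with budget $N$ is $\beta^*$, and its supremum over the nonrandom ones is $\beta^{\rm fix}$.

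\subsection{Assumptions}
\begin{itemize}
\item[(A1)] $\|\bS_l\|\le1$ and $\tr(\bS_l^2)\le r$ for all $l$, where $r\in\{1,\ldots,p\}$.
\item[(A2)] $k\to\infty$.
\item[(A3)] $N/(k\log^2k)\to\infty$.
\end{itemize}
The bound $1$ in (A1) fixes the unit of measurement, and $r$ acts as an effective dimension. The matrices may be singular and need not commute. No relation between $p$ and $N$ or $k$ is required. Condition (A3) makes the smallest samples of the proposed design large enough to calibrate their own tests.

\section{Main results}\label{sec:3}

\subsection{The proposed design and test}
We first record the properties of $\lambda$.

\begin{lemma}\label{lem:lambda}
The function $\lambda$ is increasing and concave, $\lambda(0)=0$, and $\lambda(x)/\sqrt x$ is nondecreasing. For $x>0$,
\begin{gather}
\max(2\sqrt{rx},2x)\le\lambda(x)\le2\sqrt{rx}+2x,\label{l1}\\
(r+a)/a^2\le\lambda(x)/(2xa)\le1/(2x)\quad\text{if }a\ge\lambda(x).\label{l2}
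\end{gather}
If $g_i$ are independent $N(0,1)$, $s>0$, $c_i\le s$ and $\sum_ic_i^2\le rs^2$, then
\begin{equation}\label{l3}
\Pr\Big\{\sum_ic_i(g_i^2-1)\ge s\lambda(x)\Big\}\le e^{-x}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

It follows that $L\lambda(L)/2\le\Lambda\le L\lambda(L)$ and that $\lambda(x)\le4\sqrt r\,x$ for $x\ge1$. Also
\[
\Lambda\sim\tfrac43\sqrt r\,L^{3/2}\quad\text{if }r/L\to\infty,\qquad\qquad \Lambda\sim L^2\quad\text{if }r/L\to0 .
\]

The idea of the design is as follows. An alternative may move a fraction $1/j$ of the means by a squared distance $j\rho$. Among $j$ randomly chosen populations we expect to meet one of these, and recognizing it takes about $\lambda(\log j)/(j\rho)$ observations from each. Since $j$ is unknown, the $j$th largest sample should have about this size for every $j$.

For $k\ge3$ let $b=\lceil L^{1/3}\rceil$ and $x_j=\log(jL^2)$, and define
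\begin{equation}\label{design}
w_0=b^2\lambda(x_k),\qquad w_j=\frac{\lambda(x_j)}{j-1+1/b}\quad(1\le j<k),\qquad
\nu_j=\Big\lfloor\frac{Nw_j}{w}\Big\rfloor,
\end{equation}
where $w=\sum_{j=0}^{k-1}w_j$. Give the populations the ranks $0,\ldots,k-1$ at random, and take $\nu_j$ observations from rank $j$. Rank $0$ serves as a control. Since $w_0\ge bw_j$, we have $\nu_0\ge b\nu_j$ for all $j\ge1$.

To compare rank $j$ with the control, put $n=\nu_j$ and form $n$ disjoint blocks of $b$ control observations. Let $\bm D_i$ be the $i$th observation of rank $j$ minus the mean of the $i$th block. As in \citet{Scheffe}, this turns the comparison into a one sample problem. Define
\begin{equation}\label{pval}
P_j={\Pr}_g\Big\{\Big\|\sum_{i=1}^ng_i\bm D_i\Big\|^2\ge n\|\bar{\bm D}\|^2\sum_{i=1}^ng_i^2\Big\},
\end{equation}
where the data are held fixed and the $g_i$ are independent $N(0,1)$. If $n<2$, put $P_j=1$. This is the p-value of a rotation test \citep{Langsrud}. The proposed test is
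\[
\varphi_{\alpha}=1\Big\{\min_{1\le j<k}j(1+L)P_j\le\alpha\Big\}.
\]

\begin{lemma}\label{lem:p}
Let $\bm D_1,\ldots,\bm D_n$ be independent $N_p(\bm\delta,\bO)$, and let $P$ be given by \eqref{pval}.
\begin{itemize}
\item[(i)] If $\bm\delta=\bm0$, then $\Pr(P\le t)\le t$ for all $t\in[0,1]$ and all $\bO$.
\item[(ii)] Fix $\eta>0$. Suppose that $\|\bO\|\le s$ and $\tr(\bO^2)\le rs^2$ with $1\le s\to1$, that $x\to\infty$ and $n/x\to\infty$, and that $n\|\bm\delta\|^2\ge(1+\eta)\lambda(x)$. Then $\Pr(P\le e^{-x})\to1$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{th:test}
With the design \eqref{design}, the test $\varphi_\alpha$ has size at most $\alpha$ for all $k\ge3$, all $N$ and $p$, and all covariance matrices, even conditionally on the ranks. If (A2) and (A3) hold and $N\rho/\Lambda\to z\in[0,\infty]$, then
\[
\E\varphi_\alpha\ge1-e^{-z}-o(1),
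\]
uniformly over $\Delta\ge\rho$ and (A1). Both statements remain true with $\alpha$ replaced by $2/L$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The test uses neither $r$, nor $\rho$, nor the unit of measurement. The design uses $r$ only through $\lambda$. If $r/L\to\infty$, one may replace $\lambda(x)$ by $\sqrt x$ in \eqref{design}, which by \eqref{l1} changes the sample sizes only by factors $1+o(1)$. In high dimension the design therefore depends on $k$ and $N$ alone.

\subsection{Optimality among all designs}

\begin{theorem}\label{th:opt}
Assume (A2) and (A3). If $N\rho/\Lambda\to z\in[0,\infty]$, then
\[
\beta^*\longrightarrow1-(1-\alpha)e^{-z}.
\]
The limit is attained by the design \eqref{design} with the test $\varphi_{2/L}$, supplemented by an independent rejection with probability $\alpha-2/L$. The upper bound on $\beta^*$ does not need (A3), and it holds even for tests that know the covariance matrices.
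\end{theorem}
\begin{proof}See Appendix.\end{proof}

The way in which \eqref{design} spreads its budget is also necessary.

\begin{corollary}\label{cor:shape}
Assume (A2) and $N\rho/\Lambda\to z\in(0,\infty)$. Let $\bm\nu$ be profiles with budget $N$ such that $\beta_{\bm\nu}\to1-(1-\alpha)e^{-z}$. Then, for every $t\in(0,1)$,
\[
\frac1N\sum_{l:\ \nu_l\ge Nk^{-t}}\nu_l-\frac1\Lambda\int_0^{tL}\lambda(x)\,dx\longrightarrow0 .
\]
In particular, if $r/L\to\infty$, the share of the budget in samples of size at least $Nk^{-t}$ tends to $t^{3/2}$.
\end{corollary}

\subsection{The detection boundary for arbitrary sample sizes}
Now let $\nu_1\ge\cdots\ge\nu_k\ge2$ be any profile. For $2\le m\le k$ define
\begin{equation}\label{Rm}
R_m=\Big(\frac1r\sum_{l=m}^k\nu_l^2\Big)^{1/2}+\max_{m\le l\le\min(m^2,k)}\frac{m\,\nu_l}{\lambda\{\log(em^2/l)\}} .
\end{equation}
An alternative that moves fewer than a fraction $1/m$ of the means may miss the $m-1$ largest samples. The two terms of $R_m$ measure what the remaining samples can detect, by accumulating weak evidence and by counting large values.

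\begin{theorem}\label{th:any}
Consider any sequence of such profiles and any integers $2\le K\le k$. No condition is placed on the growth of $k$, $p$, $r$ or the $\nu_l$.
\begin{itemize}
\item[(i)] If $\rho\min_{2\le m\le K}R_m\to0$, then $\beta_{\bm\nu}\le\alpha+(1-\alpha)(K-1)/k+o(1)$.
\item[(ii)] If $\rho\min_{2\le m\le K}R_m\to\infty$, then $\beta_{\bm\nu}\ge\alpha+(1-\alpha)(K-1)/(k-1)-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For large $k$ the two bounds meet. Thus $1/\min_{m\le K}R_m$ is, up to constants, the separation at which the maximin power crosses $\alpha+(1-\alpha)K/k$. In particular $\beta_{\bm\nu}\to1$ if $\rho\min_mR_m\to\infty$, and $\beta_{\bm\nu}\to\alpha$ if $\rho R_m\to0$ for some $m=o(k)$. The test for (ii) is explicit but, unlike $\varphi_\alpha$, it uses $\rho$ and the bounds in (A1).

\section{Theoretical comparisons}\label{sec:4}

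\subsection{Comparison of tests under bounded imbalance}
For positive weights $\omega_l$ with sum $W$, let
\[
T_\omega=\sum_{l=1}^k\omega_l\Big(1-\frac{\omega_l}W\Big)\frac{\sum_{i\ne j}\bm X_{li}\T\bm X_{lj}}{n_l(n_l-1)}-\sum_{l\ne s}\frac{\omega_l\omega_s}W\bar{\bm X}_l\T\bar{\bm X}_s .
\]
The choice $\omega_l=1$ gives a multiple of the statistic of \citet{Hu}, and $\omega_l=n_l$ gives that of \citet{CPH}. We also consider $\omega_l=n_l^2$, the weights of the locally best test in the univariate random effects model \citep{DS,Westfall}. Let $\bm S_{l1}$ and $\bm S_{l2}$ be the sample covariance matrices of the two halves of sample $l$, and put
\[
\hat v_\omega^2=2\sum_l\frac{\omega_l^2}{n_l^2}\tr(\bm S_{l1}\bm S_{l2}),\qquad
e(\omega)=\frac{W}{(\sum_l\omega_l^2/n_l^2)^{1/2}},\qquad
\bar\tau^2=\frac1k\sum_l\tr(\bS_l^2).
\]

\begin{theorem}\label{th:mild}
Assume (A1) and (A2), and let the profile satisfy $\nu_k\to\infty$ and $\nu_1/\nu_k=O(1)$.
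\begin{itemize}
\item[(i)] Let $\omega_l$ be $1$, $n_l$ or $n_l^2$, and suppose $\liminf\bar\tau^2/r>0$. The test that rejects when $T_\omega>\xi_\alpha\hat v_\omega$ has asymptotic size $\alpha$. If $\max_l\|\bmu_l-\bar\bmu\|^2=o(k\Delta)$, its power is
\[
\Phi\Big\{-\xi_\alpha+\frac{\Delta\,e(\omega)}{\sqrt2\,\bar\tau}\Big\}+o(1).
\]
\item[(ii)] If $\rho\{\sum_l\nu_l^2/(2r)\}^{1/2}\to z\in(0,\infty)$, then $\beta_{\bm\nu}\to\Phi(-\xi_\alpha+z)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For the three choices of weights, $e(\omega)/\sqrt k$ takes the values
\[
\Big(\frac1k\sum_l\nu_l^{-2}\Big)^{-1/2}\le\ \frac1k\sum_l\nu_l\ \le\Big(\frac1k\sum_l\nu_l^2\Big)^{1/2},
\]
with equality only for equal sample sizes. Under the conditions of (i), the test of Cao, Park and He is therefore always asymptotically at least as powerful as that of Hu et al., and the weights $n_l^2$ improve on both. For sizes in the proportions $10:10:80$, repeated over many groups, the three values are in the ratio $12.2:33.3:46.9$. By (ii), among these profiles with a given total, the balanced one has the smallest asymptotic maximin power.

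\subsection{Comparison of designs}
Without randomization, imbalance brings no gain.

\begin{theorem}\label{th:fix}
Assume (A2), $N/k\to\infty$ and $N\rho/\sqrt{2rk}\to z\in(0,\infty)$. Then $\beta^{\rm fix}\to\Phi(-\xi_\alpha+z)$, and the balanced design attains this limit.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Theorem~\ref{th:any} describes the whole passage from balance to excessive imbalance.

\begin{corollary}\label{cor:power}
Assume (A2). Fix $\gamma\ge0$, and let the profile satisfy $\nu_k\ge2$ and $c\le\nu_ll^\gamma/\nu_1\le C$ for all $l$. Put $N=\sum_l\nu_l$. Then $\beta_{\bm\nu}\to1$ if $N\rho/B_\gamma\to\infty$, and $\beta_{\bm\nu}\to\alpha$ if $N\rho/B_\gamma\to0$, where
\[
\begin{array}{c|ccccc}
\gamma&[0,\frac12)&\frac12&(\frac12,1)&1&(1,\infty)\\[2pt]\hline
B_\gamma\rule{0pt}{15pt}&\sqrt{rk}&\sqrt{rk/L}&\sqrt r\,k^{1-\gamma}&L\lambda(L)&k^{\gamma-1}\lambda(L)
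\end{array}
\]
\end{corollary}

\section{Concluding remarks}\label{sec:5}
With many normal populations, unequal sample sizes are useful when they are assigned at random. Bounded imbalance gains a constant factor once the groups are suitably weighted. In high dimension, nearly harmonic imbalance replaces $\sqrt k$ by $(\log k)^{3/2}$ in the required sample size, and no design chosen before sampling has a better constant.

Power is averaged over the random assignment throughout, and Theorem~\ref{th:fix} shows that this is essential. The error terms in Theorem~\ref{th:test} decay slowly in $k$, and we make no claim about the size of the gain for small $k$. Non-normal data and sequential sampling are not covered.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:lambda} and \ref{lem:p}}

\begin{proof}[Proof of Lemma \ref{lem:lambda}]
We have $I'(a)=a/\{2(r+a)\}$. Hence $I$ is increasing and convex, and $I(a)/a^2=\int_0^1t/\{2(r+ta)\}\,dt$ is decreasing. This gives the first assertions.

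The lower bound in \eqref{l1} follows from $I(a)\le\min\{a^2/(4r),a/2\}$. For the upper bound put $t=\sqrt{x/r}$. Since $1+2t+2t^2\le e^{2t}$, we get $I(2rt+2rt^2)\ge rt^2=x$.

By convexity, $x\le\lambda(x)I'\{\lambda(x)\}$, that is, $1+r/\lambda(x)\le\lambda(x)/(2x)$. This gives \eqref{l2}.

Finally, $\psi(t)=\log\E e^{t(g_1^2-1)}$ satisfies $\psi(t)/t^2=\int_0^12u/(1-2tu)\,du$, which increases on $(-\infty,1/2)$. Thus $\sum_i\psi(tc_i/s)\le r\psi(t)$ for $0<t<1/2$. The Legendre transform of $r\psi$ is $I$, so Chernoff's bound gives \eqref{l3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:p}]
(i) Let $\bm D$ be the $p\times n$ data matrix, and let $\bm u$ be uniform on the unit sphere and independent of $\bm D$. Then $P$ is the upper tail probability of $\|\bm D\bm u\|^2$ given $\bm D$, evaluated at $\|\bm D\bm1/\sqrt n\|^2$. Multiplying $\bm D$ on the right by an independent uniformly random orthogonal matrix changes neither the law of $\bm D$ nor this tail function. Hence $P$ is distributed as the tail function evaluated at a draw from its own distribution, which proves (i).

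(ii) Put $m=n-1$ and $a=n\|\bm\delta\|^2$. An orthogonal transformation takes $\bm D$ to $(\bm Z,\bm Y)$, where $\bm Z=\sqrt n\bar{\bm D}$ and the columns $\bm Y_1,\ldots,\bm Y_m$ are independent $N_p(\bm0,\bO)$ and independent of $\bm Z$. Let $t=m^{-1}\sum_i\|\bm Y_i\|^2$ and $T=\|\bm Z\|^2-t$. With $(g_0,\bm g)$ standard normal in $\mathbb R^{1+m}$,
\[
P={\Pr}_g\big\{2g_0\bm Z\T\bm Y\bm g+\|\bm Y\bm g\|^2-t\|\bm g\|^2\ge T\|\bm g\|^2\big\}.
\]
Now $\E T=a$ and, by \eqref{l2}, $\Var T\le4s^2(r+a)=o(a^2)$. Put $y=(1+\eta/2)\lambda(x)$. For some $c=c(\eta)>0$ we have $T-y\ge ca$ with probability tending to one. On that event $P\le P'+P''$, where
\[
P'={\Pr}_g\{\|\bm Y\bm g\|^2/\|\bm g\|^2-t\ge y\},\qquad
P''={\Pr}_g\{2g_0\bm Z\T\bm Y\bm g\ge ca\|\bm g\|^2\}.
\]

By rotation invariance, $\E P'=\Pr(\|\bm Y_1\|^2-t\ge y)$. The centered quadratic form $\|\bm Y_1\|^2-t$ has eigenvalues at most $s$, with sum of squares $(1-1/m)\tr(\bO^2)$. By concavity, $y\ge s\lambda\{(1+\eta/4)x\}$ eventually. Hence \eqref{l3} gives $\E P'\le e^{-(1+\eta/4)x}$, and so $e^xP'\to0$ in probability.

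Let $\bm v=\bm Y\T\bm Z$. The variable $2g_0\bm v\T\bm g$ is at most $\|\bm v\|$ times a $\chi_2^2$ variable, and $\Pr(\|\bm g\|^2\le m/2)\le e^{-m/16}$. Therefore
\[
P''\le e^{-m/16}+\exp\{-cam/(4\|\bm v\|)\}.
\]
Since $\E\|\bm v\|^2\le ms^2(r+a)\le ms^2a^2/(2x)$, the ratio $x\|\bm v\|/(am)$ is $O_P(\sqrt{x/m})=o_P(1)$. Hence $e^xP''\to0$ in probability.
\end{proof}

\section{Proof of Theorem \ref{th:test}}
Given the ranks, the vectors $\bm D_i$ for a fixed $j$ are independent and identically normal, with mean zero under $H_0$. The bound on the size follows from Lemma~\ref{lem:p}(i) and $\sum_{j<k}1/j\le1+L$.

For the power it suffices to consider $\varphi_{2/L}$, which rejects whenever $P_j\le e^{-x_j}$ for some $j$. We first estimate the sample sizes. We have $w_0+w_1+w_2\le Cb^2\lambda(L)=o(\Lambda)$. For $j\ge3$,
\[
w_j\le\int_{j-2}^{j-1}\lambda\{\log(3tL^2)\}\,\frac{dt}t .
\]
As $\lambda$ is subadditive and $\lambda(x)\le\lambda(L)\sqrt{x/L}$ for $x\le L$, it follows that
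\begin{equation}\label{w}
w\le\Lambda+L\lambda\{\log(3L^2)\}+o(\Lambda)=\Lambda\{1+o(1)\}.
\end{equation}
Also $x_j/j\ge L/k$ for large $k$, so concavity gives $w_j\ge\lambda(x_j)/j\ge\lambda(L)/k$. Hence $\nu_j\ge N/(2kL)-1$ eventually. By (A3), $\nu_j/x_j\to\infty$ uniformly in $j$. Clearly $x_j\to\infty$ uniformly as well.

Fix $\eta>0$ and condition on the identity of the control. Let $d_l$ be the squared distance from $\bmu_l$ to the control mean, so that $\sum_ld_l\ge k\rho$. Put $m_l=Nd_l/\{(1+2\eta)w\}$. Call a population $l$ other than the control \emph{exposed} if its rank $j$ satisfies $j-1+1/b\le m_l$, that is, if
\[
j\le M_l:=\lfloor m_l+1-1/b\rfloor .
\]
For large $k$ an exposed population has $\nu_jd_l\ge(1+\eta)\lambda(x_j)$. Lemma~\ref{lem:p}(ii) applies with $s=1+1/b$. Since that lemma holds along arbitrary sequences, the conditional rejection probability tends to one uniformly over assignments that contain an exposed population.

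It remains to bound the probability that no population is exposed. Assign the ranks $1,\ldots,k-1$ to the populations one at a time, in decreasing order of $M_l$. If no earlier population is exposed when the turn of $l$ comes, then all ranks up to $M_l$ are still free. Population $l$ is then exposed with conditional probability at least $\min\{1,M_l/(k-1)\}$. Since $M_l\ge m_l-1/b$, the probability that none is exposed is at most
\[
\exp\Big(-\frac1{k-1}\sum_lM_l\Big)\le\exp\Big\{-\frac{N\rho}{(1+2\eta)w}+\frac1b\Big\}.
\]
Use \eqref{w} and let $\eta\downarrow0$.\hfill$\square$

\section{Proofs of Theorem \ref{th:opt} and Corollary \ref{cor:shape}}\label{app:lower}
In every upper bound on power we take each $\bS_l$ to be the projection onto a fixed $r$ dimensional subspace, which we identify with $\mathbb R^r$. The means lie in this subspace, and they are zero under the null hypothesis. Given the sample sizes, the independent vectors $\bm Z_l=\sqrt{n_l}\bar{\bm X}_l\sim N_r(\sqrt{n_l}\bmu_l,\bm I)$ are sufficient. If $n_l=0$, we let $\bm Z_l$ be pure noise. Null expectation is denoted by $\E_0$. If a prior gives $\Delta\ge\rho$ with probability tending to one, then the worst case power of a test is at most its average power plus $o(1)$.

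Let $\bm u$ be uniform on the unit sphere of $\mathbb R^r$. The likelihood ratio of a shift by $\sqrt a\,\bm u$ is
\[
\ell_a(\bm z)=e^{-a/2}\E\cosh(\sqrt a\,\bm u\T\bm z).
\]

\begin{lemma}\label{lem:lr}
(i) If $a\le t\lambda(x)$ with $0\le t\le1\le x$, then
\[
\E_0\ell_a^2\le e^{8tx},\qquad \E_0\ell_a^2-1\le\frac{a^2}{2r}e^{8tx}\le8t^2x^2e^{8tx}.
\]
(ii) If $\|\bm z\|^2\le r+\lambda(x)$, then $\ell_a(\bm z)\le C(1+x)e^x$ for all $a$, with $C$ an absolute constant.
\end{lemma}
\begin{proof}
(i) We have $\E_0\ell_a^2=\E e^{au_1}\le e^y$ with $y=\min\{a,a^2/(2r)\}$, because $|u_1|\le1$ and the even moments of $u_1$ are at most those of $N(0,1/r)$. By \eqref{l1}, $a^2/(2r)\le8t^2x$ if $x\le r$, and $a\le4tx$ if $x>r$. So $y\le8tx$. Now use $e^y-1\le ye^y$ and $\lambda(x)\le4\sqrt r\,x$.

(ii) Since $\ell_a$ increases with $\|\bm z\|$ and has null mean one, $\ell_a(\bm z)\Pr(\chi_r^2\ge\|\bm z\|^2)\le1$. By Stirling's formula, the $\chi^2_r$ density at $r+s$ is at least $c\sqrt r\,(r+s)^{-1}e^{-I(s)}$. The substitution $s=\lambda(v)$ gives
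\[
\Pr\{\chi_r^2\ge r+\lambda(x)\}\ge\int_x^{x+1}\frac{2c\sqrt r}{\lambda(v)}e^{-v}\,dv\ge\frac{c\,e^{-x-1}}{2(1+x)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Assume (A2). Fix $0<t_1<t_2<1$, $0<\eta<1/4$ and $y>0$, and suppose that
\[
N\rho\le(1-3\eta)\,y\int_{t_1L}^{t_2L}\lambda(x)\,dx .
\]
Let $J=[k^{-t_2},k^{-t_1}]$, and let $q_l$ be the length of $J\cap[0,yn_l/N]$. If a design with budget $N$ satisfies $\sum_lq_l\le H$ almost surely, then its maximin power is at most $1-(1-\alpha)e^{-H}+o(1)$. The error term is uniform over designs.
\end{lemma}
\begin{proof}
Take independent variables $V_l$, uniform on $(0,1)$, and $\bm u_l$, uniform on the sphere. Put $\bmu_l=\sqrt{d(V_l)}\,\bm u_l$, where
\[
d(v)=(1-2\eta)\frac{y\,\lambda(x_v)}{Nv}\,1\{v\in J\},\qquad x_v=\log(1/v).
\]
Then $\bar d:=\E d(V_l)=(1-2\eta)(y/N)\int_{t_1L}^{t_2L}\lambda$. Moreover $\max d\le(y/N)\lambda(L)k^{t_2}=o(k\bar d)$ and $\E\|\bar\bmu\|^2=\bar d/k$. By Chebyshev's inequality $\Delta/\bar d\to1$ in probability, so $\Delta\ge\rho$ with probability tending to one.

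Fix the sample sizes and put $h_l=yn_l/N$, so that $\sum_lh_l\le y$. Let $G$ be the event that no $V_l$ lies in $J\cap[0,h_l]$. As $q_l\le\min(h_l,k^{-t_1})$,
\[
\Pr(G)=\prod_l(1-q_l)\ge e^{-H}-o(1).
\]
Given $G$, the $\bm Z_l$ are independent, with likelihood ratios $1+f_l/(1-q_l)$, where
\[
f_l=\int_{J\cap(h_l,1)}(\ell_{a(v)}-1)\,dv,\qquad a(v)=(1-2\eta)\frac{h_l}v\lambda(x_v).
\]
We show that this conditional law is close to the null law.

Write $h=h_l$. We may assume $0<h<k^{-t_1}$, since otherwise $f_l=0$. Split $f_l=f'+f''$, with
\[
f''(\bm z)=\int_{J\cap(h,16h)}\ell_{a(v)}(\bm z)\,1\{\|\bm z\|^2>r+(1-\eta)\lambda(x_v)\}\,dv .
\]
A $\chi_r^2$ variable with noncentrality $a(v)$ has mean at most $r+(1-2\eta)\lambda(x_v)$. By \eqref{l2}, its variance is at most $2\lambda(x_v)^2/x_v$. Since $x_v\ge t_1L$, Chebyshev's inequality gives
\[
\E_0|f''|\le30h/(\eta^2t_1L).
\]
To bound $f'$ we use Minkowski's inequality. For $v<16h$ we apply Lemma~\ref{lem:lr}(ii), noting that $(1-\eta)\lambda(x)\le\lambda\{(1-\eta)x\}$ and $\E_0\ell_a=1$. For $v\ge16h$ we apply Lemma~\ref{lem:lr}(i) with $t=h/v\le1/16$. The result is
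\begin{align*}
(\E_0f'^2)^{1/2}&\le C\int_h^{16h}\{(1+x_v)v^{-(1-\eta)}\}^{1/2}\,dv+C\int_{16h}^1\frac hv\,x_v\,v^{-1/4}\,dv\\
&\le Ch^{(1+\eta)/2}\log(1/h).
\end{align*}
Thus $\E_0f'^2+\E_0|f''|\le\epsilon_kh$, where $\epsilon_k\to0$ does not depend on $h$.

For real $s=s'+s''\ge-1$ we have
\[
(\sqrt{1+s}-1)^2\le\min(s^2,|s|)\le4s'^2+2|s''|.
\]
Squared Hellinger distance is subadditive over products. The squared Hellinger distance between the conditional law and the null law is therefore at most $C\epsilon_ky$, which tends to zero. Hence, for any test $\varphi$ and any sample sizes, the average type II error is at least $e^{-H}\E_0(1-\varphi\mid n_1,\ldots,n_k)-o(1)$. The prior does not depend on the sample sizes, so averaging over the design finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
Theorem~\ref{th:test} shows that the stated test has level $\alpha$ and attains the limit. For the converse let $z<y<\infty$. We have
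\[
\int_{t_1L}^{t_2L}\lambda\ge\{1-2(t_1+1-t_2)\}\Lambda .
\]
So Lemma~\ref{lem:lower} applies when $t_1$, $1-t_2$ and $\eta$ are small enough. Every design satisfies $\sum_lq_l\le y$, and hence $\limsup\beta^*\le1-(1-\alpha)e^{-y}$. Let $y\downarrow z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shape}]
Fix $0<t_1<t_2<1$, and pass to a subsequence along which $\Lambda^{-1}\int_{t_1L}^{t_2L}\lambda\to\kappa$. By concavity $\kappa>0$. Apply Lemma~\ref{lem:lower} with $y=z/\{(1-4\eta)\kappa\}$. For a profile the sum $H=\sum_lq_l$ is not random, and the assumed limit of $\beta_{\bm\nu}$ forces $\liminf H\ge z$.

Samples smaller than $Nk^{-t_2}/y$ contribute nothing to $H$. There are at most $k^{t_1}/L$ samples larger than $NLk^{-t_1}$, and together they contribute at most $1/L$. The remaining samples contribute at most $y$ times their share of the budget. This share is therefore at least $(1-4\eta)\kappa-o(1)$.

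Apply this with $(t_1,t_2)=(\epsilon,t-\epsilon)$ and with $(t_1,t_2)=(t+\epsilon,1-\epsilon)$, and let $\epsilon,\eta\downarrow0$. We obtain lower bounds for the shares above and below $Nk^{-t}$. These bounds add up to $1-o(1)$, so both are asymptotically equalities.
\end{proof}

\section{Proofs of Theorem \ref{th:any} and Corollary \ref{cor:power}}
Here rank $l$ is the population that receives $\nu_l$ observations, and $x_{m,l}=\log(em^2/l)$.

\begin{proof}[Proof of Theorem \ref{th:any}(i)]
Choose $m\le K$ with $\rho R_m\to0$. Put $A=(\rho R_m)^{-1/2}\to\infty$ and $\epsilon=A\rho R_m\to0$. Let $d\le Am\rho$ and $a_l=\nu_ld$. By \eqref{Rm}, $a_l\le\epsilon\lambda(x_{m,l})$ for $m\le l\le\min(m^2,k)$, and hence $a_l\le\epsilon\lambda(1)$ for $l>m^2$. Also $\sum_{l\ge m}a_l^2/r\le\epsilon^2m^2$. Lemma~\ref{lem:lr}(i) gives
\begin{equation}\label{chi}
\frac1{m^2}\sum_{l\ge m}(\E_0\ell_{a_l}^2-1)\le\int_0^1\{(e/t)^{8\epsilon}-1\}\,dt+\frac{\epsilon^2e^{8\epsilon}}2\longrightarrow0 .
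\end{equation}

Suppose first that $k\le Am/2$. Give one uniformly chosen population the mean $\sqrt d\,\bm u$, with $d=2k\rho$, and give the others mean zero. Then $\Delta\ge\rho$. The rank of the chosen population is uniform and independent of the assignment. By the Cauchy--Schwarz inequality, the average power of a level $\alpha$ test is at most
\[
\frac{m-1}k+\frac{k-m+1}k\,\alpha+\frac1k\Big\{\sum_{l\ge m}(\E_0\ell_{a_l}^2-1)\Big\}^{1/2}.
\]
The last term tends to zero by \eqref{chi}.

Suppose next that $k>Am/2$. Put $\pi=1/(\sqrt A\,m)$ and $d=2\rho/\pi$. Give each population, independently, the mean $\sqrt d\,\bm u_l$ with probability $\pi$ and mean zero otherwise. Since $k\pi\to\infty$, we have $\Delta/\rho\to2$ in probability. The ranks below $m$ all have mean zero with probability at least $1-A^{-1/2}$. For the other ranks, the chi-squared divergence from the null law is
\[
\prod_{l\ge m}\{1+\pi^2(\E_0\ell_{a_l}^2-1)\}-1,
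\]
which tends to zero by \eqref{chi}. So the average power is at most $\alpha+o(1)$.
\end{proof}

For part (ii) we compare ranks $i<j$ as follows. Put $h_j=\lfloor\nu_j/2\rfloor\ge\nu_j/3$, and take two disjoint batches of $h_j$ observations from each of the two samples. Let $\bm A$ be the difference of the means of the first batches, and $\bm B$ that of the second batches. Set $U_{ij}=h_j\bm A\T\bm B$. Let $\zeta(u)$ be $u/(8\sqrt r)$ truncated to $[-1,1]$.

\begin{lemma}\label{lem:U}
Assume (A1) and condition on the ranks. Let $U=U_{ij}$, and let $a$ be $h_j$ times the squared distance between the two means. Let $U^0$ be the same statistic computed from centered data.
\begin{itemize}
\item[(i)] $\E U=a$ and $\Var U\le4(r+a)$. The variable $U^0$ is symmetric, and $\Pr\{U^0\ge2\lambda(x)\}\le e^{-x}$.
\item[(ii)] If $\psi$ is bounded, odd and nonnegative on $(0,\infty)$, then $\E\psi(U)\ge0$.
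\item[(iii)] If $\psi$ is odd and nondecreasing and $|\psi|\le1$, then $\E\psi(U)^2\le\E\psi(U^0)^2+2\E\psi(U)$.
\item[(iv)] $\E\zeta(U)\ge\min(a/\sqrt r,1)/32$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $U=\|\sqrt{h_j}(\bm A+\bm B)/2\|^2-\|\sqrt{h_j}(\bm A-\bm B)/2\|^2$. The two vectors are independent and normal, and the second is centered. Their covariance matrix is the average of the two $\bS_l$, so it satisfies (A1). This and \eqref{l3} give (i).

A noncentral $\chi_1^2$ variable is distributed as a central one plus an independent $\chi^2_{2M}$ variable with $M$ Poisson. Applying this in each eigendirection, we may write $U=U^0+Y$ in distribution, where $Y\ge0$ is independent of $U^0$, $\E Y=a$ and $\Var Y\le4a$.

Conditioning on the first batches shows that $U^0$ is a mixture of centered normal laws. A normal law with nonnegative mean gives each subset of $(0,\infty)$ at least as much mass as its reflection. This proves (ii). Part (iii) follows from $\psi(U)^2-\psi(U^0)^2\le2\{\psi(U)-\psi(U^0)\}$.

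For (iv) put $t=4\sqrt r$. With probability at least $3/4$ we have $|U^0|\le t$, and then $\zeta(U)-\zeta(U^0)\ge\min(Y,t)/(2t)$. By the Cauchy--Schwarz inequality,
\[
\E\min(Y,t)\ge\E\frac{Y}{1+Y/t}\ge\frac{a^2}{a+(a^2+4a)/t}\ge\frac{\min(a,t)}3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}(ii)]
Put $\rho_0=1/\min_{m\le K}R_m$ and $B=\rho/\rho_0\to\infty$. The claim is trivial along subsequences with $K/k\to0$, so assume $K\ge ck$. It is enough to find a test of size $o(1)$ and power at least $(K-1)/(k-1)-o(1)$, because the unused level can be spent on an independent rejection. We build two tests and reject when either does. Let $D$ be the largest squared distance between two of the means.

\medskip\noindent\textit{Step 1. The case $D>\sqrt B\,k\rho_0$.}
Let $x=B^{1/4}\log(ek)$, and reject if $U_{1j}\ge2\lambda(x)$ for some $2\le j\le K$. The size is at most $ke^{-x}=o(1)$.

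From \eqref{Rm}, $K\ge ck$ and $\lambda\{\log(ek)\}\le C\sqrt{rk}$, we get
\[
1/\rho_0\le R_K\le Ck\nu_K/\lambda\{\log(ek)\}.
\]
Whichever population has rank $1$, some other population is at squared distance at least $D/4$ from it. That population has rank $j\le K$ with probability $(K-1)/(k-1)$. In that event
\[
\E U_{1j}\ge\nu_KD/12\ge c\sqrt B\,\lambda\{\log(ek)\}\ge cB^{1/4}\lambda(x).
\]
By Lemma~\ref{lem:U}(i) and \eqref{l2}, the test then rejects with probability tending to one.

\medskip\noindent\textit{Step 2. A dichotomy of scales.}
Put
\[
\theta_j=\rho_0\nu_j/\sqrt r,\qquad Q_m=\sum_{j=2}^k\min(\theta_j,1/m)^2 .
\]
We claim that if $2\le m\le K$ and $Q_m<1/4$, then there is $l_m\in[m,\min(m^2,k)]$ with
\begin{equation}\label{lm}
\rho_0m\nu_{l_m}\ge\lambda(x_{m,l_m})/20 .
\end{equation}
Otherwise $\theta_l\le x_{m,l}/(5m)$ for all $l$ in that range. These $l$ contribute at most $\frac1{25}\int_0^1\log^2(e/t)\,dt=\frac15$ to $\sum_{l\ge m}\theta_l^2$. Any $l>m^2$ has $\theta_l\le1/m$, so such $l$ contribute at most $Q_m$. Then $\rho_0R_m\le(\frac15+\frac14)^{1/2}+\frac1{20}<1$, a contradiction.

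Divide the powers of two in $[2,K]$ into $\mathcal M_0$, where $Q_m\ge1/4$, and $\mathcal M_1$, where $Q_m<1/4$. Let $m_0=\max\mathcal M_0$ and $m_1=\min\mathcal M_1$. If either set is empty, omit the corresponding terms below. By \eqref{lm} and \eqref{l1}, $\theta_j\ge1/(10m)$ whenever $m\in\mathcal M_1$ and $j\le l_m$. Summing a geometric series for each $j$ gives
\begin{equation}\label{sum}
\sum_{m\in\mathcal M_1}\frac{l_m-1}{m^2}\le\frac43\sum_{j=2}^k\min(10\theta_j,1/m_1)^2\le\frac{400}3Q_{m_1}\le34 .
\end{equation}

\medskip\noindent\textit{Step 3. The statistic.}
For $2\le j\le k$, let $\psi_j$ be the odd function whose value at $u\ge0$ is the maximum of
\[
\psi_{j0}(u)=\frac{\min(\theta_j,1/m_0)}{\sqrt{Q_{m_0}}}\,\zeta(u)
\quad\text{and}\quad
\psi_{jm}(u)=\frac m{l_m}\,1\{j\le l_m,\ u\ge2\lambda(2x_{m,l_m})\},\quad m\in\mathcal M_1 .
\]
Extend $\psi_{j0}$ and $\psi_{jm}$ to odd functions as well. Each $\psi_j$ is nondecreasing and bounded by one. Write $U_j=U_{j-1,j}$, and reject if
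\[
S=\sum_{j=2}^k\psi_j(U_j)>B^{1/4}.
\]
By Lemma~\ref{lem:U}(i) and \eqref{sum},
\[
\sum_j\E\psi_j(U_j^0)^2\le1+\sum_{m\in\mathcal M_1}\frac{2(l_m-1)}{e^2m^2}\le C .
\]
Given the ranks, $U_i$ and $U_j$ are independent for $|i-j|\ge2$. So Lemma~\ref{lem:U}(iii) yields
\begin{equation}\label{self}
\Var(S\mid\text{ranks})\le C+6\E(S\mid\text{ranks}).
\end{equation}
Under $H_0$ the conditional mean is zero, and hence the size is $o(1)$.

\medskip\noindent\textit{Step 4. The response to a squared distance $d$.}
Suppose that ranks $j-1$ and $j$ are at squared distance $d$. By Lemma~\ref{lem:U}(ii), $\E\psi_j(U_j)$ is at least the expectation of each of its components. Lemma~\ref{lem:U}(iv) gives
\[
\E\psi_{j0}(U_j)\ge\frac{\min(\theta_j,1/m_0)^2}{96\sqrt{Q_{m_0}}}\min(d/\rho_0,m_0).
\]
If $m\in\mathcal M_1$, $j\le l_m$ and $d\ge2000m\rho_0$, then \eqref{lm} gives $\E U_j\ge32\lambda(x_{m,l_m})$. By Chebyshev's inequality and \eqref{l2}, $U_j$ exceeds half its mean, and hence the threshold of $\psi_{jm}$, with probability at least $3/4$. So $\E\psi_{jm}(U_j)\ge m/(2l_m)$.

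Let $f_j(d)\in[0,1]$ be the largest of these lower bounds, or zero if none applies. For $d\ge4000\rho_0$, let $m$ be the largest power of two not exceeding $\min\{d/(2000\rho_0),K\}$. Then $\sum_jf_j(d)\ge m/192$ if $m\in\mathcal M_0$, and $\sum_jf_j(d)\ge m/4$ if $m\in\mathcal M_1$. Thus
\begin{equation}\label{resp}
\sum_jf_j(d)\ge c\min(d/\rho_0,K)-C\qquad\text{for all }d\ge0 .
\end{equation}

\medskip\noindent\textit{Step 5. The case $D\le\sqrt B\,k\rho_0$.}
Let $d_j$ be the random squared distance between ranks $j-1$ and $j$. All $d_j$ have the same law, with mean $2k\Delta/(k-1)\ge2B\rho_0$. In the present case $\min(d_j/\rho_0,K)\ge Kd_j/(\sqrt B\,k\rho_0)$. By \eqref{resp}, the sum $F=\sum_jf_j(d_j)$ has $\E F\ge c\sqrt B$ eventually. In particular $k\to\infty$.

For $|i-j|\ge2$ the two pairs of ranks are disjoint. Counting ordered quadruples of populations gives
\[
\E f_i(d_i)f_j(d_j)\le\frac{k(k-1)}{(k-2)(k-3)}\,\E f_i(d_i)\,\E f_j(d_j).
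\]
Hence $\Var F\le3\E F+C(\E F)^2/k$, and $F/\E F\to1$ in probability. Since $\E(S\mid\text{ranks})\ge F$, inequality \eqref{self} shows that $S>B^{1/4}$ with probability tending to one. All bounds are uniform over the alternatives.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Taking $l=m$ in \eqref{Rm} gives
\begin{equation}\label{diag}
R_m\ge c\nu_1m^{1-\gamma}/\lambda\{\log(em)\}.
\end{equation}
Let $\gamma<1$. Then $R_2$ has the order of $(\sum_l\nu_l^2/r)^{1/2}$, which is that of $N/B_\gamma$. Moreover $R_m\ge cR_2$ for all $m$. For $\gamma>1/2$ this follows from \eqref{diag}. For $\gamma\le1/2$ it follows from the first term of \eqref{Rm} when $m\le k^{3/4}$, and from \eqref{diag} otherwise. Apply Theorem~\ref{th:any} with $K=2$ and with $K=k$.

Let $\gamma\ge1$. By \eqref{diag}, $\min_mR_m\ge c\nu_1k^{1-\gamma}/\lambda(L)$, which has the order of $N/B_\gamma$. For fixed $\epsilon\in(0,1)$ and $m=\lceil\epsilon k\rceil$, both terms of $R_m$ are at most of this order. Apply Theorem~\ref{th:any} with $K=k$ and with $K=\lceil\epsilon k\rceil$, and let $\epsilon\downarrow0$.
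\end{proof}

\section{Proofs of Theorems \ref{th:mild} and \ref{th:fix}}

\begin{proof}[Proof of Theorem \ref{th:mild}]
Condition on the assignment, and put
\[
v^2=2\sum_l\frac{\omega_l^2}{n_l^2}\tr(\bS_l^2),\qquad
\bar v^2=2r\sum_l\frac{\omega_l^2}{n_l^2},\qquad
\kappa=\max_l\frac{\omega_l}{n_l}\le\frac{C\bar v}{\sqrt k}.
\]
Expanding about the means gives $T_\omega=M+T^1+T^0$. Here
\[
M=\sum_l\omega_l\Big\|\bmu_l-W^{-1}\sum_s\omega_s\bmu_s\Big\|^2,
\]
the linear term $T^1$ is centered with variance at most $4\kappa M$, and $T^0$ is $T_\omega$ computed from centered data. The last is a centered Gaussian quadratic form with eigenvalues in $[-\kappa,\kappa]$ and variance
\[
2\sum_l\frac{\omega_l^2(1-\omega_l/W)^2}{n_l(n_l-1)}\tr(\bS_l^2)+2\sum_{l\ne s}\frac{\omega_l^2\omega_s^2}{W^2n_ln_s}\tr(\bS_l\bS_s)=v^2\{1+o(1)\}.
\]
Indeed, by the Cauchy--Schwarz inequality the second term is at most $v^2\sum_l\omega_l^2/W^2=O(v^2/k)$. By Lyapunov's theorem, $T^0/v$ is asymptotically $N(0,1)$ whenever $\kappa=o(v)$.

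The estimator $\tr(\bm S_{l1}\bm S_{l2})$ is unbiased for $\tr(\bS_l^2)$. If the halves have $f_1$ and $f_2$ degrees of freedom, its variance is
\[
2\Big(\frac1{f_1}+\frac1{f_2}\Big)\tr(\bS_l^4)+\frac{2\{\tr^2(\bS_l^2)+\tr(\bS_l^4)\}}{f_1f_2}\le\frac{C\tr^2(\bS_l^2)}{n_l}.
\]
Hence $\hat v_\omega^2=v^2\{1+o_P(1)\}$.

Now consider the random assignment. For a uniformly random permutation $\pi$, the sum $\sum_la_lb_{\pi(l)}$ has variance at most $\sum_la_l^2\sum_lb_l^2/(k-1)$. Take $\bar\bmu=\bm0$ without loss of generality. Apply this bound to $\sum_l\omega_l\|\bmu_l\|^2$ and to each coordinate of $\sum_l\omega_l\bmu_l$. We obtain
\begin{equation}\label{M}
M=W\Delta\{1+o_P(1)\}\quad\text{if }\max_l\|\bmu_l\|^2=o(k\Delta).
\end{equation}
The same bound gives $v^2=2\bar\tau^2\sum_l(\omega_l/n_l)^2\{1+o_P(1)\}$ if $\liminf\bar\tau^2/r>0$. In that case $\kappa=o_P(v)$ and $T^1=o_P(v+M)$, and (i) follows.

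For (ii), take $\omega_l=n_l^2$, so that $W\rho/\bar v\to z$. Reject if
\[
T_\omega>\xi_\alpha(\hat v_\omega^2+k^{-1/2}\bar v^2)^{1/2}\qquad\text{or}\qquad\max_{j\ge2}U_{1j}\ge2\lambda(2L).
\]
Under $H_0$ the second event has probability at most $1/k$. Consider any sequence of parameters and assignments. Along a subsequence, either $v=o(k^{-1/4}\bar v)$ and the first event has probability $o(1)$, or $\kappa=o(v)$ and it has probability at most $\alpha+o(1)$. So the size is at most $\alpha+o(1)$ uniformly. Multiplying the test by a constant $1-o(1)$ gives level $\alpha$.

Let $\Delta\ge\rho$. Suppose first that $\max_l\|\bmu_l\|^2\le k^{3/4}\Delta$. Then $M\ge\{z+o_P(1)\}\bar v$ by \eqref{M}. Along subsequences with $v=o(\bar v)$ the conditional power tends to one. Along subsequences with $\liminf v/\bar v>0$ it is at least $\Phi(-\xi_\alpha+z)-o(1)$, because $v\le\bar v$.

Otherwise some population is at squared distance at least $k^{3/4}\rho/4$ from rank $1$. The corresponding $U_{1j}$ has mean at least $ck^{1/4}\sqrt r$, which is of larger order than $\lambda(2L)$. By Lemma~\ref{lem:U}(i) the power tends to one. Thus $\liminf\beta_{\bm\nu}\ge\Phi(-\xi_\alpha+z)$.

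For the converse we use the setting of Appendix~\ref{app:lower}, with independent means $\bmu_l\sim N_r\{\bm0,(1+\eta)\rho\bm I/r\}$. Then $\Delta/\rho\to1+\eta$ in probability, and
\[
\bm Z_l\sim N_r\{\bm0,(1+\theta_l)\bm I\},\qquad\theta_l=(1+\eta)\rho n_l/r .
\]
Here $\max_l\theta_l\to0$ and $r\sum_l\theta_l^2/2\to s^2:=(1+\eta)^2z^2$. The log likelihood ratio is
\[
\frac12\sum_l\Big\{\frac{\theta_l}{1+\theta_l}\|\bm Z_l\|^2-r\log(1+\theta_l)\Big\}.
\]
It converges in law to $N(-s^2/2,s^2)$ under the null hypothesis and to $N(s^2/2,s^2)$ under the prior. By the Neyman--Pearson lemma, $\limsup\beta_{\bm\nu}\le\Phi(-\xi_\alpha+s)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fix}]
The balanced design attains the limit by Theorem~\ref{th:mild}(ii) with $\nu_l=\lfloor N/k\rfloor$.

Now let $(n_l)$ be any nonrandom allocation, fix $\eta>0$, and put $n_l'=n_l+\eta N/k$. In the setting of Appendix~\ref{app:lower}, observing independent vectors $N_r(\bmu_l,\bm I/n_l')$ is at least as informative as observing the data. Take independent means
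\[
\bmu_l\sim N_r(\bm0,\theta\bm I/n_l'),\qquad\theta=(1+\eta)^2N\rho/(kr).
\]
By Jensen's inequality, the mean of $k^{-1}\sum_l\|\bmu_l\|^2$ is at least $(1+\eta)\rho$. Each $1/n_l'$ is at most $(1+\eta)/\eta$ times the average of these numbers. So $\Delta\ge\rho$ with probability tending to one.

After rescaling, the problem is to distinguish $N(0,1)$ from $N(0,1+\theta)$ with $kr$ independent observations. Since $\theta\sqrt{kr/2}\to(1+\eta)^2z$, the largest power tends to $\Phi\{-\xi_\alpha+(1+\eta)^2z\}$. Let $\eta\downarrow0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bai and Saranadasa(1996)]{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\bibitem[Cao, Park and He(2017)]{CPH} Cao, M., Park, J. and He, D. (2017). A test for the $k$ sample Behrens--Fisher problem in high dimensional data. arXiv:1710.07878.
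\bibitem[Castro(2014)]{Castro} Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2217--2246.
\bibitem[Chen and Qin(2010)]{CQ} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\bibitem[Chhor et al.(2024)]{CMS} Chhor, J., Mukherjee, R. and Sen, S. (2024). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. \emph{Bernoulli} 30.
\bibitem[Das and Sinha(1987)]{DS} Das, R. and Sinha, B. K. (1987). Robust optimum invariant unbiased tests for variance components. In \emph{Proceedings of the Second International Tampere Conference in Statistics}.
\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
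\bibitem[Goldreich(2017)]{Goldreich} Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\bibitem[Hu et al.(2017)]{Hu} Hu, J., Bai, Z., Wang, C. and Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. \emph{Ann. Inst. Statist. Math.} 69, 365--387.
\bibitem[Ingster(1997)]{Ingster} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\bibitem[Kiefer(1958)]{Kiefer} Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. \emph{Ann. Math. Statist.} 29, 675--699.
\bibitem[Krishnamurthy(2015)]{Krish} Krishnamurthy, A. (2015). Minimax structured normal means inference. arXiv:1506.07902.
\bibitem[Langsrud(2005)]{Langsrud} Langsrud, \O. (2005). Rotation tests. \emph{Statist. Comput.} 15, 53--60.
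\bibitem[Laurent et al.(2012)]{LLM} Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 91--122.
\bibitem[Levi et al.(2013)]{LRR} Levi, R., Ron, D. and Rubinfeld, R. (2013). Testing properties of collections of distributions. \emph{Theory Comput.} 9, 295--347.
\bibitem[Scheff\'e(1943)]{Scheffe} Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.
\bibitem[Schott(2007)]{Schott} Schott, J. R. (2007). Some high-dimensional tests for a one-way MANOVA. \emph{J. Multivariate Anal.} 98, 1825--1839.
\bibitem[Wang(2026)]{Wang} Wang, P. (2026). A covariance-weighted F-type test for the high-dimensional two-sample Behrens--Fisher problem. arXiv:2612.01697.
\bibitem[Westfall(1988)]{Westfall} Westfall, P. H. (1988). Robustness and power of tests for a null variance ratio. \emph{Biometrika} 75, 207--214.
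\bibitem[Yamada and Himeno(2015)]{YH} Yamada, T. and Himeno, T. (2015). Testing homogeneity of mean vectors under heteroscedasticity in high-dimension. \emph{J. Multivariate Anal.} 139, 7--27.
\end{thebibliography}

\end{document}
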